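# Spreading as a Convergent Series: a Short Proof for the Minimax-QS Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimax-QS, due to Ribeiro, Pegoraro and Costa, learns the action values of a zero-sum Markov game while spreading each experience over many entries of its table. Its convergence theorem states that spreading leaves the limit unchanged if it fades as fast as the learning rate. This paper gives a short, direct proof. Sampling noise and spreading bias together form one convergent series. Adding the tail of that series to the learning error turns the algorithm into an averaging rule, which a deterministic argument drives to zero. The only limit theorem taken from probability is that an $L^2$-bounded martingale converges. No stochastic approximation theorem is used, and the convergence of Minimax-Q is obtained as a special case.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

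**General Terms:** Algorithms, Theory

**Keywords:** Minimax-QS, Markov games, spreading, almost sure convergence, martingales.

## 1. INTRODUCTION

A tabular reinforcement learning (RL) algorithm normally changes one action value per observed transition. Experience generalization lets the same transition change the values of similar situations too. This can shorten learning, but it introduces a bias, since similar situations need not have equal values.

Ribeiro, Pegoraro and Costa [7] added such a mechanism to Littman's Minimax-Q [4]. Their convergence argument has three ingredients: a general theorem of Szepesvári and Littman on random operators [5], [9], the convergence of Minimax-Q, and the assertion that a perturbation of order $\alpha_t^2$ is negligible, where $\alpha_t$ is the learning rate. The present paper proves their result without assuming any of the three.

Even without spreading, the usual proofs for algorithms of this family rest on an intermediate stochastic approximation result. General theorems of this kind were given by Jaakkola, Jordan and Singh [3] and by Tsitsiklis [10]. The elementary proof of Regehr and Ayoub [6], following Watkins and Dayan [12], builds an action-replay process and applies the Robbins–Monro theorem. Zhang [14] uses the Robbins–Siegmund theorem. Closest to this paper are the analyses of Q-learning that introduce a running average of the noise. Wainwright [11] bounds the error in terms of such an average and two further recursions. Belomestny et al. [1] use martingale convergence to prove a separate lemma saying that the average tends to zero.

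The proof below needs neither the running average nor a convergence lemma for it. Its ideas have precedents. Measuring the noise at the fixed point comes from [5], [9] and also appears in [11]. Correcting an iterate by the tail of a noise series is a known device, which I recall from the Lyapunov-function analysis of Delyon, Lavielle and Moulines [2]. The last step is a limsup form of the shrinking-bounds argument of [10]. The contribution is to combine these so that one substitution handles noise, spreading and boundedness together.

## 2. MULTI-AGENT RL

This section fixes the model and lists the standard conditions for convergence of Minimax-Q [5], [9], which [7] adopts by reference.

### 2.1 Markov Games

A two-player zero-sum Markov game has a state set $S$ and action sets $A$ and $\bar A$. Write $x=(s,a,\bar a)$ for an element of $X=S\times A\times\bar A$. Playing $x$ gives the first player a reinforcement with mean $r(x)$ and leads to state $s'$ with probability $P(s'|x)$. The discount factor is $\gamma$.

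**(C1)** The set $X$ is finite and $0\le\gamma<1$.

At time $t=0,1,\dots$ the triple $x_t=(s_t,a_t,\bar a_t)$ is played, after which $r_t$ and $s_{t+1}$ are observed. Let $\mathcal F_t$ be the $\sigma$-field of everything known just before this observation, including $x_t$.

**(C2)** Given $\mathcal F_t$, the state $s_{t+1}$ has law $P(\cdot|x_t)$, and $r_t$ has mean $r(x_t)$ and variance bounded by a constant.

This includes the deterministic reinforcements $r_t=r(x_t)$ of [7]. Both players may base their actions on the entire history.

### 2.2 Minimax-Q

For a table $f:X\to\mathbb R$, put $\|f\|=\max_x|f(x)|$ and

$$V_f(s)=\max_{a}\min_{\bar a}f(s,a,\bar a).$$

For mixed policies, use instead $V_f(s)=\max_\pi\min_{\bar a}\sum_a\pi(a)f(s,a,\bar a)$, where $\pi$ ranges over distributions on $A$. In both cases $V_f$ is monotone in $f$, and adding a constant to $f$ adds that constant to $V_f$. Hence

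$$|V_f(s)-V_g(s)|\le\|f-g\|. \tag{1}$$

The action value function $Q$ is defined by

$$Q(x)=r(x)+\gamma\sum_{s'}P(s'|x)\,V_Q(s'). \tag{2}$$

By (1) the right side is a contraction in $Q$, so there is exactly one solution.

Minimax-Q keeps an estimate $Q_t$ of $Q$. At time $t$ it moves the entry $Q_t(x_t)$ a fraction $\alpha_t$ of the way to $r_t+\gamma V_{Q_t}(s_{t+1})$. With $\delta$ the Kronecker delta, the condition on these fractions is:

**(C3)** Each $\alpha_t\in[0,1]$ is $\mathcal F_t$-measurable and, with probability one, for every $x$,

$$\sum_t\alpha_t\,\delta(x_t,x)=\infty,\qquad \sum_t\alpha_t^2\,\delta(x_t,x)<\infty.$$

Summing the second condition over $x$ gives $\sum_t\alpha_t^2<\infty$.

## 3. MINIMAX-Q WITH SPREADING

Minimax-QS starts from any table $Q_0$ and updates every entry:

$$Q_{t+1}(x)=Q_t(x)+\beta_t(x)\big[r_t+\gamma V_{Q_t}(s_{t+1})-Q_t(x)\big],\qquad \beta_t(x)=\alpha_t\,\sigma_t(x_t,x). \tag{3}$$

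The *spreading function* $\sigma_t$ takes values in $[0,1]$. It may be prescribed in advance or chosen from the history, so it is $\mathcal F_t$-measurable. The choice $\sigma_t=\delta$ gives Minimax-Q.

## 4. CONVERGENCE OF MINIMAX-QS

The result to be established is Proposition 1 of [7].

**PROPOSITION 1.** *Let (C1)–(C3) hold. Suppose that, with probability one, $\sigma_t(x_t,x)-\delta(x_t,x)=O(\alpha_t)$ for every $x$. Then the tables generated by (3) satisfy $\|Q_t-Q\|\to0$ with probability one.*

The constant in $O(\alpha_t)$ may depend on the sample path. For the single-agent predecessor of this result, see Ribeiro and Szepesvári [8].

### 4.1 Noise and Bias at the Fixed Point

Suppose the table were already exact at time $t$. The update (3) would still displace entry $x$, by the amount

$$u_t(x)=\beta_t(x)\big[r_t+\gamma V_Q(s_{t+1})-Q(x)\big]. \tag{4}$$

Setting $w_t=r_t+\gamma V_Q(s_{t+1})-Q(x_t)$ splits this into sampling noise and spreading bias:

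$$u_t(x)=\beta_t(x)\,w_t+\beta_t(x)\big[Q(x_t)-Q(x)\big]. \tag{5}$$

By (2), (C2) and the boundedness of $V_Q$, there is a constant $K$ such that

$$\mathbb E[w_t\mid\mathcal F_t]=0,\qquad \mathbb E[w_t^2\mid\mathcal F_t]\le K. \tag{6}$$

### 4.2 Summing the Noise

A martingale $(M_n)$ with $\sup_n\mathbb E M_n^2<\infty$ converges to a finite limit with probability one [13, Chapter 12]. The following consequence is standard.

**LEMMA 1.** *Let $w_t$ be $\mathcal F_{t+1}$-measurable and satisfy (6). Let $b_t$ be $\mathcal F_t$-measurable, with $\sum_t b_t^2<\infty$ almost surely. Then $\sum_t b_tw_t$ converges almost surely.*

*Proof.* For a positive integer $N$, the variables $b_tw_t\,\mathbf 1\{b_0^2+\dots+b_t^2\le N\}$ are martingale differences, hence orthogonal, and their second moments sum to at most $KN$. Their series therefore converges almost surely. On almost every path it coincides with $\sum_t b_tw_t$ for some $N$. ∎

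### 4.3 A Proof of Convergence for Minimax-QS

**Step 1: the displacements have a convergent sum.** The hypothesis gives $\beta_t(x)=\alpha_t\delta(x_t,x)+O(\alpha_t^2)$. By (C3), with probability one,

$$\sum_t\beta_t(x)=\infty,\qquad \sum_{t:\,x_t\ne x}\beta_t(x)<\infty. \tag{7}$$

The first term in (5) has a convergent sum by Lemma 1, since $0\le\beta_t(x)\le\alpha_t$. The second vanishes when $x_t=x$, so it is absolutely summable by (7). Thus $\sum_tu_t(x)$ converges almost surely.

Fix a sample path on which this convergence and (7) hold for every $x$. The rest of the proof is deterministic.

**Step 2: add the tail to the error.** Define

$$R_t=\sum_{k\ge t}u_k,\qquad Z_t=Q_t-Q+R_t .$$

The tails of a convergent series tend to zero, so it suffices to show that $Z_t\to0$. We have $Z_{t+1}-Z_t=Q_{t+1}-Q_t-u_t$. Substituting (3) and (4) gives

$$Z_{t+1}(x)=\big(1-\beta_t(x)\big)Z_t(x)+\beta_t(x)\,h_t(x), \tag{8}$$

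where $h_t(x)=\gamma\big[V_{Q_t}(s_{t+1})-V_Q(s_{t+1})\big]+R_t(x)$. By (1),

$$\|h_t\|\le\gamma\|Q_t-Q\|+\|R_t\|\le\gamma\|Z_t\|+2\|R_t\|. \tag{9}$$

**Step 3: the corrected error tends to zero.** Choose $M\ge\|Z_0\|$ with $(1-\gamma)M\ge2\sup_t\|R_t\|$. If $\|Z_t\|\le M$, then $\|h_t\|\le M$ by (9), and so $\|Z_{t+1}\|\le M$ because (8) is a convex combination. Hence $\|Z_t\|\le M$ for all $t$, and $L=\limsup_t\|Z_t\|$ is finite.

Take any $c>\gamma L$. By (9) there is an $n$ such that $\|h_t\|\le c$ for all $t\ge n$. For these $t$, (8) gives

$$|Z_{t+1}(x)|-c\le\big(1-\beta_t(x)\big)\big(|Z_t(x)|-c\big).$$

Iterating this inequality, and using $1-b\le e^{-b}$ and (7), we get

$$|Z_t(x)|-c\le M\prod_{k=n}^{t-1}\big(1-\beta_k(x)\big)\longrightarrow0 .$$

As $X$ is finite, $L\le c$. Letting $c\downarrow\gamma L$ yields $L\le\gamma L$, so $L=0$. ∎

## 5. EXAMPLES OF SPREADING

The two observations here concern the scope of Proposition 1 and are not needed for its proof.

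### 5.1 The Soccer Domain

The rate $O(\alpha_t)$ was used only to obtain

$$\sum_t\beta_t(x)=\infty,\qquad\sum_t\beta_t(x)\,|Q(x_t)-Q(x)|<\infty. \tag{10}$$

The same proof therefore applies whenever (C1)–(C3) hold and (10) holds almost surely for every $x$. In particular, spreading between triples of equal value need not fade at all.

In the soccer domain of [7], an experience is spread with weight $\tau_t^{\,d}$ to nearby states at integer distance $d\ge1$, where $0\le\tau_t\le1$. The visited triple has weight 1. Under (C1)–(C3), it is then enough that $\sum_t\alpha_t\tau_t<\infty$.

### 5.2 Slower Decay Can Fail

The rate $O(\alpha_t)$ in Proposition 1 cannot be replaced by $O(\alpha_t^\theta)$ for any $\theta\in(0,1)$. Take $\gamma=0$, one state, one opponent action, and two actions $0$ and $1$ with reinforcements $0$ and $1$. Play $0$ at even times with $\alpha_t=1/(t+1)$. Play $1$ at odd times with $\alpha_t=(t+1)^{-1/(1+\theta)}$. Conditions (C1)–(C3) hold.

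Let $\sigma_t(x_t,x)$ equal $1$ for $x=x_t$ and $\alpha_t^\theta$ otherwise. Then $\beta_t(0)=1/(t+1)$ for every $t$, so for $t\ge1$ the entry $Q_t(0)$ is the mean of $r_0,\dots,r_{t-1}$. It tends to $1/2$, whereas $Q(0)=0$.

## 6. CONCLUSION

The convergence of Minimax-QS follows from one convergent series and the substitution $Z_t=Q_t-Q+R_t$. Probability enters only in summing the noise, and spreading costs one absolutely summable term. The argument covers pure and mixed policies, history-dependent learning rates, and random reinforcements of bounded variance. With $\sigma_t=\delta$ it is a complete convergence proof for Minimax-Q. If in addition the opponent has a single action, it is one for Q-learning.
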